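# A short proof of root-$n$ consistency for direct estimation of the index coefficients

Claude

*Autonomous unpublished manuscript*

**Running title:** Direct index estimation: a short proof.

**Keywords:** single-index model, average derivative, structural adaptation, local least squares.

**AMS Subject Classification.** Primary 62G05; Secondary 62G20.

### Abstract

We give a short, self-contained proof of the theorem of Hristache, Juditsky and Spokoiny on the $\sqrt n$-consistency of their iterated average derivative estimate. The proof yields their bound without its second-order term and without one of their design conditions. The errors need only have a finite variance.

## 1 Introduction

Consider the single-index model

$$Y_i=g(X_i^T\theta^*)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The design points $X_i\in[-1,1]^d$ are deterministic, and the errors $\varepsilon_i$ are centered with variance $\sigma^2$. Both the link function $g$ and the unit vector $\theta^*$ are unknown, and the aim is to recover $\theta^*$.

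Every gradient of the regression function is a multiple of $\theta^*$, and so is the mean gradient $\beta^*$. This is the basis of the average derivative method of Stoker, 1986 and Powell et al., 1989. Hristache, Juditsky and Spokoiny, 1998 (HJS below) estimate $\beta^*$ repeatedly by local least squares, using each estimate to shape the next smoothing windows. Their Theorem 1 states that, for some constant $\kappa$, each $z\ge1$ and all large $n$, the final estimate satisfies

$$\mathbf P\left(|\widehat\theta-\theta^*|\ge\frac{C_1z}{\sqrt n}+\kappa\Big(\frac{2\log n}{n}\Big)^{2/3}\right)\le e^{-z^2/2}+\frac{3\log n}{n},
\qquad C_1=\frac{C_V(1+C_N)\sigma}{|\beta^*|}. \tag{1.2}$$

The constants $C_V$ and $C_N$ describe the design. A revised version of that paper appeared as Hristache et al., 2001a. All statements and numbers quoted here refer to the 1998 text.

The method was extended to several indices by Hristache et al., 2001b and Dalalyan et al., 2008. The main theorem of the latter paper assumes Gaussian errors and bounds on both the row sums and the column sums of the differentiated kernel weights. Xia, 2006 found the limit distribution of a modified estimate. We know of no later simplification of the proof of (1.2).

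The difficulty in (1.2) is that the windows depend on the errors being averaged. HJS pass to coordinates attached to $\theta^*$, differentiate the least-squares weights with respect to the window, and follow second-order terms through coupled recursions. The present proof needs none of these three steps. It rests on the observation that $C_1$ leaves room to absorb any remainder of order $o(n^{-1/2})$, so that a crude comparison of two windows is enough.

We keep from HJS the splitting into bias and noise, the induction over scales and the use of a net. The counting argument in our Lemma 1 is the one behind their Lemma 1. It is familiar from the consistency theory of kernel regression (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980). A constant of the form found in our Lemma 2 appears in Dalalyan et al., 2008, who also start the iteration from zero. The exponential inequality (4.5) is from Bercu and Touati, 2008. Each of these ingredients is proved below where it is used.

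Section 2 explains the argument and recalls the algorithm. Section 3 states the result, and Section 4 proves it.

## 2 Algorithm description

### 2.1 The idea

One step of the algorithm takes a pilot direction $\theta$. It estimates the gradient at each $X_i$ over an ellipsoid of width about $h\rho$ along $\theta$ and $h$ across it. Suppose that $|\theta-\theta^*|\le\rho$. Then the ellipsoid has width $O(h\rho)$ along $\theta^*$ as well. Up to logarithms, the new direction therefore has an error of order

$$h\rho^2+\frac1{h\sqrt n}.$$

At all the scales used, this is much smaller than $\rho/2$. So the condition $|\theta-\theta^*|\le\rho$ survives when $\rho$ is halved, and it is the only thing the induction has to carry.

In the last step we replace the random pilot by a deterministic one. The error then becomes a linear form in the $\varepsilon_j$, with root mean square at most $C_1/\sqrt{2n}$. Because of the spare factor $\sqrt2$, the replacement may cost anything of order $o(n^{-1/2})$. For this it suffices that the weights be Hölder continuous in $\theta$, with exponent $1/2$, on average over the design. That follows by subtracting two sets of normal equations.

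### 2.2 Estimation procedure

Fix a kernel $K$ and a constant $C_0>0$, and put

$$h_0=C_0\Big(\frac{\log n}{n}\Big)^{1/\max(4,d)},\quad h_k=\min(1,2^kh_0),\quad \rho_k=2^{-k},\quad \rho_{\min}=\Big(\frac{\log n}{n}\Big)^{1/3}.$$

Let $m$ be the largest $k$ with $\rho_k>\rho_{\min}$.

**Algorithm 1** (HJS). Start from $\widehat\theta_{-1}=0$. For $k=0,\dots,m$:

1. Put $\Lambda_k=I+\rho_k^{-1}\widehat\theta_{k-1}\widehat\theta_{k-1}^T$.
2. For each $i$, compute
$$\widehat\beta_k(X_i)=\arg\min_\beta\sum_{j}\big[Y_j-Y_i-\beta^T(X_j-X_i)\big]^2K\big(h_k^{-2}|\Lambda_k(X_j-X_i)|^2\big).$$
3. Put $\widehat\beta_k=n^{-1}\sum_i\widehat\beta_k(X_i)$ and $\widehat\theta_k=\widehat\beta_k/|\widehat\beta_k|$. If $\widehat\beta_k=0$, take a fixed unit vector.

The output is $\widehat\theta=\widehat\theta_m$.

This corrects two misprints in HJS: the sign of the exponent in $h_0$ and the subscripts in the update of $\Lambda_k$.

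For large $n$ we have $4\rho_{\min}\le h_0\le1$. Hence

$$\rho_m\le2\rho_{\min},\qquad h_{m-1}=h_m=1,\qquad \rho_{\min}\le h_k\rho_k\le h_0\quad(0\le k\le m). \tag{2.1}$$

## 3 Main result

The assumptions are those of HJS, with the third part of their Assumption 5 omitted.

**Assumption 1.** The kernel takes values in $[0,1]$. It is positive on $[0,1)$, zero on $[1,\infty)$, and of class $C^1$ on $[0,1]$.

**Assumption 2.** The errors are independent and have one fixed law, with mean zero and variance $\sigma^2>0$.

**Assumption 3.** The derivative $g''$ exists, and $|g''|\le C_g$.

**Assumption 4.** For large $n$, $n^{-1}\sum_ig'(X_i^T\theta^*)\ge G_0>0$.

Thus the mean gradient $\beta^*=n^{-1}\sum_ig'(X_i^T\theta^*)\theta^*$ satisfies $\beta^*=|\beta^*|\theta^*$ and $|\beta^*|\ge G_0$.

For a step $k$ and a vector $\theta$ with $|\theta|\le1$, write

$$\Lambda=I+\rho_k^{-1}\theta\theta^T,\qquad Z_{ij}=h_k^{-1}\Lambda(X_j-X_i),\qquad K_{ij}=K(|Z_{ij}|^2),$$

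$$N_i=\sum_jK_{ij},\qquad V_i=\sum_jK_{ij}Z_{ij}Z_{ij}^T,\qquad p_{ij}=K_{ij}/N_i.$$

Given positive constants $C_V$ and $C_N$, let $\Theta_k$ be the set of those $\theta$ for which

$$\lambda_{\min}(V_i)\ge N_i/C_V\ \text{ for all } i,\qquad \sum_ip_{ij}\le C_N\ \text{ for all } j. \tag{3.1}$$

This set is not random. It is compact, because $K$ is continuous on $[0,\infty)$ and $N_i\ge K(0)>0$.

**Assumption 5.** For some constants $C_V$ and $C_N$, the windows used by the algorithm satisfy (3.1). That is, $\widehat\theta_{k-1}\in\Theta_k$ for $k=0,\dots,m$.

**Theorem 1.** *Under Assumptions 1–5, the number*

$$C_*=\frac{\sigma\sqrt{2d\,C_V(1+C_N)}}{|\beta^*|}$$

*is at most $C_1$. For every $z\ge1$ there is an $n_0$ such that*

$$\mathbf P\Big(|\widehat\theta-\theta^*|\ge\frac{C_*z}{\sqrt n}\Big)\le e^{-z^2/2}+\frac1n\qquad\text{for all } n\ge n_0. \tag{3.2}$$

*In particular, (1.2) holds with $\kappa=0$. If the errors are Gaussian, $n_0$ does not depend on $z$.*

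### 3.1 Comments

HJS state their theorem for errors of finite variance, but their Lemma 6 uses normality. Theorem 1 covers both the statement as printed and the Gaussian statement with $n_0$ uniform in $z$. In the degenerate case $\sigma=0$, inequalities (4.7) and (4.10) below give $|\widehat\theta-\theta^*|=O(\rho_{\min}^2)$. This is (1.2) with a suitable $\kappa$.

The omitted design condition is $\sum_j|K'(|Z_{ij}|^2)|\le C_wN_i$. It is not needed because the weights are never differentiated.

Assumption 5 concerns random windows. For $k\ge1$, the proof invokes it only after showing that $|\widehat\theta_{k-1}-\theta^*|=o(\rho_k)$. It may therefore be replaced by a deterministic condition: $0\in\Theta_0$ and, for some fixed $c>0$, each $\Theta_k$ with $1\le k\le m$ contains all unit vectors within $c\rho_k$ of $\theta^*$.

Like HJS, we do not verify Assumption 5 for particular designs, and we do not estimate $n_0$.

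## 4 Proofs

Throughout, $n$ is large. The letter $C$ denotes constants depending only on $d,K,C_0,C_g,G_0,C_V,C_N$ and $\sigma$. All $o(\cdot)$ bounds are deterministic and uniform in $k$, and $\|\cdot\|$ is the operator norm.

For $\theta\in\Theta_k$, define

$$a_{ij}=V_i^{-1}K_{ij}Z_{ij},\qquad c_j(\theta)=\sum_i(a_{ij}-a_{ji}),$$

$$\zeta_k(\theta)=\frac1n\sum_{i,j}a_{ij}(\varepsilon_j-\varepsilon_i)=\frac1n\sum_jc_j(\theta)\varepsilon_j.$$

The dependence of $a_{ij}$ and $c_j$ on $k$ is suppressed. Since $K_{ij}=0$ unless $|Z_{ij}|<1$, condition (3.1) gives $|a_{ij}|\le C_Vp_{ij}$. Hence

$$\sum_j|a_{ij}|\le C_V,\qquad |c_j(\theta)|\le C_V(1+C_N). \tag{4.1}$$

**Lemma 1.** *For each $\eta\in\Theta_k$ there are numbers $w_j\ge1$ with $\sum_jw_j\le Cn$ such that*

$$|c_j(\theta)-c_j(\eta)|^2\le w_j\,|\theta-\eta|/\rho_k\qquad\text{for all }\theta\in\Theta_k\text{ and all } j.$$

**Proof:** Plain symbols refer to $\eta$, and symbols with a tilde refer to $\theta$. Partition $\mathbb R^d$ into congruent cubes of diameter $1/4$. Let $n_i$ be the number of indices $l$ for which $\Lambda X_l/h_k$ lies in the same cube as $\Lambda X_i/h_k$. Put

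$$q_{ij}=\frac{\mathbf 1\{|Z_{ij}|\le2\}}{n_i},\qquad s_{ij}=q_{ij}+|a_{ij}|\sum_lq_{il}.$$

For fixed $j$, at most $C$ cubes contribute to $\sum_iq_{ij}$, and each contributes at most $1$. So $\sum_{i,j}q_{ij}\le Cn$, and (4.1) gives $\sum_{i,j}s_{ij}\le Cn$.

Let $t=2|\theta-\eta|/\rho_k$, and suppose first that $t\le1$. We have $\|\tilde\Lambda-\Lambda\|\le t$, and neither $\Lambda$ nor $\tilde\Lambda$ shortens any vector. Hence

$$|\tilde Z_{ij}-Z_{ij}|\le t\min(|Z_{ij}|,|\tilde Z_{ij}|).$$

In particular, the two lengths differ by a factor of at most $2$. This has two consequences.

* Indices $i,l$ from one cube have $|\tilde Z_{il}|\le1/2$. So $\tilde N_i\ge n_i\min_{[0,1/4]}K$, and $\|\tilde V_i^{-1}\|\le C/n_i$.
* Both $K_{ij}$ and $\tilde K_{ij}$ vanish when $|Z_{ij}|>2$. The maps $x\mapsto K(|x|^2)x$ and $x\mapsto K(|x|^2)xx^T$ are Lipschitz, so their values at $Z_{ij}$ and $\tilde Z_{ij}$ differ by at most $Ct\,\mathbf 1\{|Z_{ij}|\le2\}$.

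Inserting these bounds in the identity

$$\tilde a_{ij}-a_{ij}=\tilde V_i^{-1}\big[(\tilde K_{ij}\tilde Z_{ij}-K_{ij}Z_{ij})-(\tilde V_i-V_i)a_{ij}\big]$$

gives $|\tilde a_{ij}-a_{ij}|\le Ct\,s_{ij}$. By (4.1),

$$|c_j(\theta)-c_j(\eta)|^2\le C|c_j(\theta)-c_j(\eta)|\le Ct\sum_i(s_{ij}+s_{ji}).$$

If $t>1$, the left side is at most $Ct$ by (4.1) alone. So we may take $w_j=C\big(1+\sum_i(s_{ij}+s_{ji})\big)$. ∎

### 4.1 Proof of Theorem 1

From now on, $\eta$ is a fixed point of $\Theta_m$ nearest to $\theta^*$. Put

$$Q=I-\theta^*\theta^{*T},\qquad \xi_n=\sqrt n\,Q\zeta_m(\eta)=\frac1{\sqrt n}\sum_jQc_j(\eta)\,\varepsilon_j.$$

The coefficients of this sum are deterministic. The following expansion is proved in Section 4.2.

**Proposition 1.** *There are events $E_n$, with $\mathbf P(E_n^c)\to0$, on which*

$$\big|\sqrt n\,|\beta^*|(\widehat\theta-\theta^*)-\xi_n\big|\le Cn^{-1/12}\log^3n.$$

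*For Gaussian errors, $\mathbf P(E_n^c)\le1/n$.*

To use it we need a bound on the variance of $\xi_n$ and a tail bound.

**Lemma 2.** *Let $s^2=\sigma^2d\,C_V(1+C_N)$. Then $\mathbf E|\xi_n|^2\le s^2$. Moreover, $C_*\le C_1$.*

**Proof:** We work at $k=m$ and $\theta=\eta$. For a unit vector $v$, put $\ell_{ij}=N_iv^TV_i^{-1}Z_{ij}$. Then

$$v^Ta_{ij}=p_{ij}\ell_{ij},\qquad \sum_jp_{ij}\ell_{ij}^2=N_iv^TV_i^{-1}v\le C_V.$$

The matrix $(p_{ij})$ has row sums $1$ and column sums at most $C_N$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_jv^Ta_{ij}\Big)^2\le C_V,\qquad \sum_j\Big(\sum_iv^Ta_{ij}\Big)^2\le C_N\sum_{i,j}p_{ij}\ell_{ij}^2\le nC_NC_V.$$

The first bound holds for all $v$, so every row sum of $(a_{ij})$ has length at most $\sqrt{C_V}$. Sum the second bound over an orthonormal basis of the range of $Q$. The triangle and Cauchy–Schwarz inequalities then give

$$\Big(\frac1n\sum_j|Qc_j(\eta)|^2\Big)^{1/2}\le\sqrt{C_V}\,\Big(1+\sqrt{(d-1)C_N}\Big)\le\sqrt{d\,C_V(1+C_N)}.$$

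This is the first claim.

Next, $dN_i/C_V\le\operatorname{tr}V_i\le N_i$ shows that $C_V\ge d$, and $\sum_{i,j}p_{ij}=n$ shows that $C_N\ge1$. Thus $2d\le C_V(1+C_N)$, which is the second claim. ∎

**Lemma 3.** *If $\gamma$ is a centered Gaussian vector with $\mathbf E|\gamma|^2\le s^2$, then*

$$\mathbf P\big(|\gamma|^2\ge\sqrt e\,s^2x\big)\le e^{-x/2}\qquad\text{for all } x\ge1.$$

**Proof:** Let $p=\lfloor x\rfloor$ and $y=x/p\in[1,2]$. Apply the triangle inequality in $L^p$ to the squared coordinates of $\gamma$, and then the inequality of arithmetic and geometric means:

$$\mathbf E|\gamma|^{2p}\le s^{2p}\cdot1\cdot3\cdots(2p-1)\le(ps^2)^p.$$

By Markov's inequality, the probability is at most $(\sqrt e\,y)^{-p}$. This is at most $e^{-py/2}$, because $\log y\ge(y-1)/2$ on $[1,2]$. ∎

We can now prove (3.2). Note that $|\beta^*|C_*=\sqrt2\,s$ and $e^{1/4}<1.4<\sqrt2$. Once the remainder in Proposition 1 is below $(\sqrt2-1.4)s$, we have, for all $z\ge1$ at once,

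$$\mathbf P\big(|\widehat\theta-\theta^*|\ge C_*z/\sqrt n\big)\le\mathbf P(|\xi_n|\ge1.4\,sz)+\mathbf P(E_n^c). \tag{4.2}$$

Also, any $\gamma$ as in Lemma 3 satisfies the strict inequality $\mathbf P(|\gamma|\ge1.4\,sz)<e^{-z^2/2}$.

For Gaussian errors, take $\gamma=\xi_n$. This proves (3.2) with $n_0$ independent of $z$.

For general errors, fix $z$ and suppose that (3.2) fails for infinitely many $n$. By Lemma 2, the covariance matrices of $\xi_n$ converge along a subsequence of these $n$. The coefficients $Qc_j(\eta)$ are uniformly bounded, so Lindeberg's condition holds. Along the subsequence, $\xi_n$ therefore converges in law to a centered Gaussian vector $\gamma$ with $\mathbf E|\gamma|^2\le s^2$. Since the set $\{x:|x|\ge1.4\,sz\}$ is closed, the upper limit of the right side of (4.2) is at most $\mathbf P(|\gamma|\ge1.4\,sz)<e^{-z^2/2}$. This is a contradiction. ∎

### 4.2 Proof of Proposition 1

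Put $\delta=n^{-1/2}\log^2n$. We first bound the noise for all admissible windows at once. The rest of the proof is deterministic.

**Lemma 4.** *There are events $E_n$, with the probabilities stated in Proposition 1, on which*

$$|\zeta_k(\theta)|\le C\delta\qquad(0\le k\le m,\ \theta\in\Theta_k), \tag{4.3}$$

$$|\zeta_m(\theta)-\zeta_m(\eta)|\le C\delta\sqrt{|\theta-\eta|/\rho_m}+C\,\frac{\log n}n\qquad(\theta\in\Theta_m). \tag{4.4}$$

**Proof:** For independent, centered, square integrable $U_j$ and for $x,y>0$,

$$\mathbf P\Big(\big|\textstyle\sum_jU_j\big|\ge x,\ \sum_j(U_j^2+\mathbf EU_j^2)\le y\Big)\le2e^{-x^2/(2y)} \tag{4.5}$$

(Bercu and Touati, 2008, Theorem 2.1). Indeed, $e^{u-u^2/2}\le1+u+u^2/2$ for all real $u$. So $\exp\{\lambda U_j-\lambda^2(U_j^2+\mathbf EU_j^2)/2\}$ has mean at most $1$. Multiply over $j$ and apply Markov's inequality with $\lambda=\pm x/y$.

Let $w_j$ be the numbers given by Lemma 1 for $\eta\in\Theta_m$, and put

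$$A=\Big\{\sum_jw_j(\varepsilon_j^2+\sigma^2)\le n\log^2n\Big\}.$$

By Markov's inequality, $\mathbf P(A^c)\le C/\log^2n$. The event $A$ contains $\{\max_j\varepsilon_j^2\le6\sigma^2\log n\}$, so for Gaussian errors $\mathbf P(A^c)\le2/n^2$. For any fixed vectors $b_j\in\mathbb R^d$ with $|b_j|^2\le w_j$, applying (4.5) to each coordinate gives

$$\mathbf P\Big(A\cap\Big\{\Big|\frac1n\sum_jb_j\varepsilon_j\Big|\ge\sqrt d\,\delta\Big\}\Big)\le2d\,n^{-(\log n)/2}. \tag{4.6}$$

Choose a $\rho_kn^{-2}$-net $T_k\subset\Theta_k$ with at most $(3n^3)^d$ points. By (4.1) and Lemma 1, inequality (4.6) applies to

$$b_j=\frac{c_j(\tau)}{C_V(1+C_N)}\quad(\tau\in T_k,\ k\le m)
\qquad\text{and}\qquad
b_j=\frac{c_j(\tau)-c_j(\eta)}{\sqrt{|\tau-\eta|/\rho_m}}\quad(\tau\in T_m\setminus\{\eta\}).$$

Let $E_n$ be $A$ with all the corresponding events in (4.6) removed. There are polynomially many of them, so their total probability is $o(1/n)$. On $E_n$, both (4.3) and (4.4) hold at the net points.

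For any $\theta\in\Theta_k$, take $\tau\in T_k$ within $\rho_kn^{-2}$ of $\theta$. Lemma 1, applied at $\tau$, gives $\sum_j|c_j(\theta)-c_j(\tau)|^2\le C/n$. On $A$ we also have $\sum_j\varepsilon_j^2\le n\log^2n$. By the Cauchy–Schwarz inequality, $|\zeta_k(\theta)-\zeta_k(\tau)|\le Cn^{-1}\log n$. This extends both bounds to $\theta$. ∎

We now work on $E_n$ and show by induction that

$$|\widehat\theta_{k-1}-\theta^*|\le\rho_k,\qquad k=0,\dots,m.$$

For $k=0$, both sides equal $1$. Suppose the inequality holds for some $k\le m$. Write $\theta=\widehat\theta_{k-1}$, $h=h_k$ and $\rho=\rho_k$. By Assumption 5, $\theta\in\Theta_k$.

*The mean gradient.* Let $v=\widehat\beta_k-\beta^*$ and $u_k=\Lambda^{-1}v$. The normal equations give

$$\widehat\beta_k(X_i)=h^{-1}\Lambda\sum_ja_{ij}(Y_j-Y_i).$$

Least squares reproduces linear functions, since $\sum_ja_{ij}Z_{ij}^T=I$. Therefore

$$u_k=\frac{\zeta_k(\theta)}h+\frac1{nh}\sum_{i,j}a_{ij}r_{ij},$$

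where $r_{ij}=g(X_j^T\theta^*)-g(X_i^T\theta^*)-g'(X_i^T\theta^*)(X_j-X_i)^T\theta^*$.

If $a_{ij}\ne0$, then $x=X_j-X_i$ satisfies $|\Lambda x|\le h$. As $\theta$ is zero or a unit vector, this gives $|x|\le h$ and $|x^T\theta|\le h\rho$. By the induction hypothesis, $|x^T\theta^*|\le2h\rho$, and so $|r_{ij}|\le2C_gh^2\rho^2$. Hence, by (4.1),

$$|u_k-h^{-1}\zeta_k(\theta)|\le Ch\rho^2. \tag{4.7}$$

Together with (4.3) and (2.1), this yields

$$|u_k|\le C\Big(h\rho^2+\frac\delta h\Big)\le C\Big(h_0+\frac{\delta}{\rho_{\min}}\Big)\rho=o(\rho). \tag{4.8}$$

*The direction.* We have $v=u_k+\rho^{-1}\theta\theta^Tu_k$ and $Q\theta=Q(\theta-\theta^*)$. So

$$|v|\le\frac{2|u_k|}\rho=o(1),\qquad |Qv-Qu_k|\le\frac{|\theta-\theta^*|}{\rho}\,|u_k|\le|u_k|.$$

In particular, $|v|\le|\beta^*|/2$, and therefore $\widehat\theta_k^T\theta^*\ge0$. The components of $\widehat\theta_k-\theta^*$ across and along $\theta^*$ then satisfy

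$$Q\widehat\theta_k=\frac{Qv}{|\beta^*+v|},\qquad 0\le1-\widehat\theta_k^T\theta^*\le1-(\widehat\theta_k^T\theta^*)^2=|Q\widehat\theta_k|^2.$$

It follows that $|\beta^*|(\widehat\theta_k-\theta^*)$ differs from $Qv$ by at most $6|Qv||v|/|\beta^*|\le C|u_k|^2/\rho$. Thus

$$\big||\beta^*|(\widehat\theta_k-\theta^*)-Qu_k\big|\le C\,\frac{|u_k|}{\rho_k}\big(|\widehat\theta_{k-1}-\theta^*|+|u_k|\big). \tag{4.9}$$

By (4.8), (4.9) and the induction hypothesis,

$$|\widehat\theta_k-\theta^*|\le C|u_k|=o(\rho_k). \tag{4.10}$$

The induction hypothesis contains no constant, so these bounds are uniform in $k$. For large $n$ the right side of (4.10) is at most $\rho_k/2=\rho_{k+1}$, which completes the induction.

*The last step.* For $k=m-1$ and $k=m$, (2.1) gives $h_k=1$ and $\rho_k^2\le16\rho_{\min}^2\le\delta$. So $|u_k|\le C\delta$ by (4.8), and $|\widehat\theta_{m-1}-\theta^*|\le C\delta$ by (4.10). Since $\widehat\theta_{m-1}\in\Theta_m$ and $\eta$ is a point of $\Theta_m$ nearest to $\theta^*$,

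$$|\widehat\theta_{m-1}-\eta|\le2|\widehat\theta_{m-1}-\theta^*|\le C\delta.$$

Now apply (4.9), (4.7) and (4.4), in this order, with $k=m$:

$$\big||\beta^*|(\widehat\theta-\theta^*)-Q\zeta_m(\eta)\big|
\le C\Big(\frac{\delta^2}{\rho_m}+\rho_m^2+\delta\sqrt{\frac{\delta}{\rho_m}}+\frac{\log n}{n}\Big)\le Cn^{-7/12}\log^3n.$$

Multiplying by $\sqrt n$ proves the proposition. ∎
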